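# A Golden-Ratio Threshold for $\ell_q$-Regularized Training Without Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an $\ell_q$ penalty ($0<q<1$) can be handled by gradient steps instead of proximal steps. Consider SGD, with or without momentum, on a smooth loss in any dimension, with small, non-increasing and non-summable stepsizes $\alpha_t$. We prove that it converges to a nondegenerate sparse minimizer with positive probability *if and only if* $\sum_t\Phi_q(\alpha_t)<\infty$, for an explicit function $\Phi_q$. The criterion has a phase transition at $q^*=(3-\sqrt5)/2$, the inverse square of the golden ratio. Above $q^*$ it reads $\sum_t\alpha_t^{1/((1-q)(2-q))}<\infty$. Below $q^*$ no non-summable schedule satisfies it, and we show that weights spend almost no time near zero, however small the stepsize. The negative results hold for every data sequence and extend to Adam with a decoupled penalty. Since the proximal method identifies sparse minimizers for every $q$, this gives a sharp separation between the two approaches.

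## 1 Introduction

Sparse models are often trained by solving

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=f(\theta)+\lambda\sum_{i=1}^d|\theta_i|^q,\qquad f(\theta)=\mathbb E_\xi[f(\theta;\xi)],\quad 0<q<1. \tag{1}$$

One can apply the proximal mapping of the penalty, or one can differentiate the penalty together with the loss. We call the second kind of update *explicit*. It is what automatic differentiation produces.

Stochastic proximal methods for (1) have stationarity guarantees [1, 2]. Yun, Lozano and Yang [1], who introduced the ProxGen family, also found that proximal updates beat explicit ones in experiments, by a margin that widens as $q$ decreases. They suggested the unbounded derivative of the penalty as the cause. Outmezguine and Levi [3] illustrate this instability in one dimension, and it motivates modified updates and reparameterizations [3, 4, 5]. Kumar [6] shows that explicit $\ell_1$ updates do not produce exact zeros.

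These works leave open whether the instability prevents convergence or is removed by decaying the stepsize. The convergence theory of subgradient methods [7, 8, 9] does not decide this, because it assumes a locally Lipschitz objective, and $F$ fails to be Lipschitz exactly at the sparse points. Table 1 places our answer among these results.

**Table 1:** Results related to problem (1).

| Work | Update | Covers $q<1$ | Conclusion |
|---|---|---|---|
| [1, 2] | proximal | ✓ | stationarity with large batches |
| [7, 8, 9] | explicit | | sufficient conditions for convergence |
| [3] | explicit | ✓ | numerical example of instability |
| **This paper** | explicit | ✓ | necessary and sufficient condition |

Our contributions are the following.

- We find the exact stepsize condition under which SGD can converge to a sparse minimizer of (1). For $\alpha_t\propto t^{-a}$ it is $a>(1-q)(2-q)$. Thus the Robbins–Monro conditions are insufficient for $\ell_{1/2}$, and no non-summable schedule works for $q<q^*\approx0.382$.
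- We prove a finite-time version of the transition. For $q<q^*$, the time that a weight spends in $[-\epsilon,\epsilon]$ tends to zero with $\epsilon$, *uniformly in the stepsizes*. For $q\ge q^*$, small stepsizes trap weights near zero.
- The negative results need no convexity and no assumption on the noise distribution. They include full-batch training, so larger batches do not help.

## 2 A Unified Framework for Explicit $\ell_q$ Updates

Put

$$p=1-q,\qquad \psi(x)=\operatorname{sign}(x)|x|^{-p},\qquad \kappa=\frac1{p(1+p)},\qquad \gamma=1+p-\frac1p .$$

The gradient of the penalty is $\lambda q\,\psi(\theta)$, with $\psi$ applied coordinatewise. The conditions $q<q^*$, $\kappa<1$ and $\gamma>0$ are equivalent. Almost surely no iterate will have a zero coordinate, so the value $\psi(0)$ is irrelevant.

> **Algorithm 1: Explicit $\ell_q$-regularized training**
>
> **Input:** stepsizes $\alpha_t$, momentum $\rho\in[0,1)$, random $\theta_0$, fixed optimizer state $\omega_0$, and $m_{-1}=0$.
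>
> **For** $t=0,1,\dots$
> 1. Draw a minibatch $\xi_t$, which determines maps $b_t$ and $W_t$.
> 2. $g_t=b_t(\theta_t,\omega_t)+\lambda q\,\psi(\theta_t)$ and $\omega_{t+1}=W_t(\theta_t,\omega_t)$.
> 3. $m_t=\rho m_{t-1}+(1-\rho)g_t$ and $\theta_{t+1}=\theta_t-\alpha_tm_t$.

**Examples.**

- *SGD with momentum* has $b_t=\nabla f(\cdot\,;\xi_t)$ and no state $\omega$.
- *Adam with a decoupled penalty*, in the style of [10], has $\rho=0$. The state $\omega=(u,v)$ holds the moving averages of the loss gradient and of its square. The direction $b_t$ is $u/\sqrt{v+\delta}$ at the updated state, extended smoothly outside the compact set of reachable states.

**Relationship with ProxGen [1].** With the identity preconditioner, ProxGen forms $m_t$ from loss gradients only and sets

$$\theta_{t+1}\in\arg\min_\theta\Big\{\tfrac12\|\theta-\theta_t+\alpha_tm_t\|_2^2+\alpha_t\lambda\sum_i|\theta_i|^q\Big\}. \tag{2}$$

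On nonzero coordinates, this evaluates $\psi$ at the new iterate instead of the old one.

### 2.1 Origin of the Exponents

The following heuristic explains the results. A weight at a small value $x$ jumps by about $\alpha|x|^{-p}$, so it overshoots zero when $|x|<s=\alpha^{1/(1+p)}$. If it is spread evenly over $[-s,s]$, the jump exceeds $h$ with probability $\alpha^\kappa h^{-1/p}$. Returning from height $h$ takes about $h^{1+p}/\alpha$ steps, so the mean return time stays bounded as $\alpha\to0$ only when $\kappa>1$. Dividing $\alpha^\kappa$ by the mean return time gives the rate of order-one jumps per step:

$$\Phi_q(\alpha)=\begin{cases}\alpha,&q<q^*,\\ \alpha/\log(1/\alpha),&q=q^*,\\ \alpha^{\kappa},&q>q^*.\end{cases}$$

The main difficulty is to prove that weights are spread evenly. Gradient noise moves a weight by only $O(\alpha)\ll s$ per step, and it may be absent. We use instead the concavity of the penalty, which makes the update expanding near zero.

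## 3 Convergence Analysis

**Definition 1.** A point $\theta^*$ is a *regular sparse minimizer* if it has a zero coordinate and the restriction of $F$ to its support has zero gradient and positive definite Hessian at $\theta^*$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm or its induced operator norm. We use four conditions.

- **(C-1)** (Smoothness) The maps $b_t,W_t$ are $C^2$. Their first and second derivatives, and $b_t$ itself, are bounded by $L$. Also $\|\partial_\omega W_t\|\le\beta<1$.
- **(C-2)** (Stepsizes) The $\alpha_t>0$ are deterministic and non-increasing, and $\alpha_0\le\bar\alpha$. Here $\bar\alpha>0$ is a constant depending only on $q,\lambda,L,\beta,\rho,d$.
- **(C-3)** (Initialization) The vector $\theta_0$ is independent of the data and has a positive density bounded by $Le^{-\|\theta\|}$. Gaussian initialization is an example.
- **(C-4)** (SGD) There is no state $\omega$, $b_t=\nabla f(\cdot\,;\xi_t)$, and the $\xi_t$ are i.i.d.

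**Theorem 1.** *Assume (C-1)–(C-3) and $\sum_t\alpha_t=\infty$.*

*(a) If $\sum_t\Phi_q(\alpha_t)=\infty$, then for every data sequence*

$$\mathbb P(\theta_t\text{ converges to a vector with a zero coordinate})=0.$$

*(b) If $\sum_t\Phi_q(\alpha_t)<\infty$ and (C-4) holds, then $\mathbb P(\theta_t\to\theta^*)>0$ for every regular sparse minimizer $\theta^*$.*

**Corollary 1** (Polynomial decay). *Assume (C-1)–(C-4) and $\alpha_t=\alpha_0(t+1)^{-a}$ with $0\le a\le1$. SGD converges to a given regular sparse minimizer with positive probability if and only if $a>(1-q)(2-q)$.*

The threshold is $a>4/9$ for $\ell_{2/3}$ and $a>3/4$ for $\ell_{1/2}$.

A failure to converge could be caused by rare events. The next theorem shows that below $q^*$ the failure is typical. Fix a coordinate $i$ and $\tau>0$, take $T$ with $\tau/2\le\sum_{t<T}\alpha_t\le\tau$, and define

$$\mathrm{Occ}(\epsilon)=\sum_{t<T}\alpha_t\,\mathbb P(|\theta_{t,i}|\le\epsilon).$$

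**Theorem 2.** *Assume (C-1)–(C-3). The following hold uniformly over data sequences and schedules.*

*(a) If $q<q^*$, then $\mathrm{Occ}(\epsilon)\le C\epsilon^\gamma$ for all $\epsilon>0$, where $C$ depends only on $q,\lambda,L,\beta,\rho,d,\tau$.*

*(b) If $q\ge q^*$ and $\epsilon>0$, then with probability tending to one as $\alpha_0\to0$, the weight $\theta_{t,i}$ stays in $[-\epsilon,\epsilon]$ from its first sign change until time $T$. Moreover $\liminf_{\alpha_0\to0}\mathrm{Occ}(\epsilon)\ge c>0$, with $c$ independent of $\epsilon$.*

For comparison, standard arguments show that the proximal method has no such transition.

**Proposition 1.** *Let $0<q<1$, assume (C-1), (C-2), (C-4) and $\sum_t\alpha_t=\infty$, and run (2).*

*(a) There is $c>0$ such that $|\theta_{t,i}|\le c$ implies $|\theta_{t+1,i}|\le\max\{|\theta_{t,i}|-c\alpha_t,0\}$.*

*(b) Let $\theta^*$ be a regular sparse minimizer and $k\ge1$ an integer. From any $\theta_0$ in a fixed neighborhood of $\theta^*$, with probability at least $1-C\sum_t\alpha_t^{k+1}$, the iterates converge to $\theta^*$ and eventually have exactly its support.*

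**Remarks.**

- (On intermittent maps) With one weight, no loss, no momentum and a constant stepsize, the update rescales to $x\mapsto x-\psi(x)$. For $p=1$ this is Boole's transformation [11]. After compactification it has, to leading order, the form studied by Coates, Luzzatto and Mubarak [12], with exponents $k=p$ and $\ell=1+p$. Their criterion $k\ell<1$ for a finite absolutely continuous invariant measure already points to $q^*$ in this special case. Our setting has coupled coordinates, momentum and maps that change at every step, and we do not use invariant measures.
- (On the technique) Propagating log-Lipschitz densities along expanding graphs is a standard idea in dynamics [13, 14]. The look-ahead variable in Lemma 5 is standard for momentum methods [15]. The new steps are a distortion bound at the shrinking scale $\alpha_t^{1/(1+p)}$ and two pathwise inequalities, in opposite directions, between jumps and elapsed time.
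- (On the scope) If (C-1) holds only on a ball, a cutoff gives Theorem 1(a) for runs that remain in a smaller ball. Theorem 1(b) asserts positive probability, not global convergence. We do not cover non-smooth losses, clipping, or Adam with the penalty gradient inside its moment estimates. The last two bound the jumps, so our theorems do not by themselves explain the Adam experiments in [1].

## 4 Conclusion

The singular derivative of the $\ell_q$ penalty is a real obstruction to explicit training, and $\Phi_q$ measures it exactly. For SGD, sufficiently fast stepsize decay overcomes it when $q\ge q^*$. When $q<q^*$ no non-summable schedule does, while the proximal update still works. It remains open to identify the small-stepsize limit process for $q<q^*$, and to treat preconditioners built from the penalty gradient.

## Broader Impact

This work is theoretical. It identifies training configurations that cannot reach the sparse solutions they are meant to find.

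# Supplementary Materials

## A Setting

Rescaling $\alpha_t$ and $b_t$, we assume $\lambda q=1$. This does not affect the summability of $\Phi:=\Phi_q$. We also assume $L\ge1$ and $\beta\ge\rho$. Constants $c,C>0$ do not depend on the data, the schedule, time indices, $\epsilon$ or $h$. The symbol $\asymp$ means equality up to such constants.

Set $\theta_{-1}=\theta_0$, $\alpha_{-1}=\alpha_0$, and

$$s_t=\alpha_t^{1/(1+p)},\qquad a_t=(1-\rho)\alpha_t,\qquad \rho_t=\rho\alpha_t/\alpha_{t-1}\le\rho .$$

Algorithm 1 becomes

$$\theta_{t+1}=(1+\rho_t)\theta_t-\rho_t\theta_{t-1}-a_tg_t. \tag{3}$$

We treat two systems together. Each has a starting time $n$ and a splitting $\theta=(x,y)\in\mathbb R^S\times\mathbb R^N$ with $S\ne\emptyset$. Each obeys (3) with $g_t=b_t+(\hat\psi(x_t),0)$.

**The global system** is Algorithm 1 itself. Here $n=0$, $N=\emptyset$, $\hat\psi=\psi$ and $r_0=(2L)^{-1/p}$. We run it while $\sum_{t<T}\alpha_t\le\tau$. Constants other than $\bar\alpha$ may depend on $\tau$.

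**The local system** depends on $S$ and on a number $r\in(0,1)$, and runs for all $t\ge n$. It modifies Algorithm 1 in two ways.

- On $N$, replace $\psi$ by a smooth compactly supported function equal to $\psi$ on $r\le|y|\le1/r$. Absorb this function into $b_t$, enlarging $L$.
- On $S$, let $\hat\psi=\psi$ for $|x|\le r_0$, and continue $\hat\psi$ along its tangent lines beyond $\pm r_0$. The radius $r_0\le(2L)^{-1/p}$ is chosen below.

The local system agrees with Algorithm 1 on

$$\mathcal U=\{|x_i|\le r_0\ \ \forall i\in S,\quad r\le|y_j|\le1/r\ \ \forall j\in N\}.$$

In both systems we require $\alpha_{n-1}$ to be sufficiently small, and in particular $s_n\le r_0$. In the global system this defines $\bar\alpha$. The local system is used only when $\alpha_t\to0$, and there it means that $n$ is large.

## B Regularity of the Densities

Let $v_t=(y_t,(y_t-y_{t-1})/(1-\rho))$. By (3),

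$$v_{t+1}=Q_tv_t-\alpha_t\big((1-\rho)b_t^N,\ b_t^N\big),\qquad Q_t(y,w)=(y+\rho_t(1-\rho)w,\ \rho_tw).$$

We have $\|Q_t\|\le1$ because $\rho(2-\rho)\le1$.

Fix $\eta\in(0,1/4]$ with $\beta(1+\eta)^3<1$, and put

$$Y^*=\frac2{1-\rho},\qquad Z^*=\frac{(1+\eta)L(1+Y^*)}{1-\beta(1+\eta)},\qquad K=2L(1+Y^*+Z^*).$$

We require $K\alpha_{n-1}\le\eta(1-\rho)$. In the local system, let $M\ge K$ be a constant to be fixed in Lemma 2. Choose $r_0$ so that $(1-\rho)p\,r_0^{-1-p}\ge2(K+M)$, and then require $M\alpha_n\le1$.

A *sheet* at time $t$ is the graph of a map $x_t\mapsto(x_{t-1},v_t,\omega_t)$, defined on all of $\mathbb R^S$, whose three derivatives $B_t,Y_t,Z_t$ are locally Lipschitz and satisfy

$$\|B_t\|\le1+K\alpha_{t-1},\qquad\|Y_t\|\le Y^*,\qquad\|Z_t\|\le Z^*.$$

The global system starts on a sheet, with $B_0=I$ and $Z_0=0$.

**Lemma 1.** *On a sheet, $x_t\mapsto x_{t+1}$ is a $C^1$ diffeomorphism from each open orthant onto $\mathbb R^S$. The part of the sheet over that orthant is mapped onto a sheet at time $t+1$.*

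*Proof.* Let $E_t$ be the derivative of $b_t$ with respect to $x_t$ along the sheet, so that $\|E_t\|\le K/2$. Write $x_{t+1}=P(x_t)-G(x_t)$, where

$$P(x)=(1+\rho_t)x-a_t\hat\psi(x),\qquad G=\rho_tx_{t-1}+a_tb_t^S .$$

The map $P$ sends each open orthant diffeomorphically onto $\mathbb R^S$. Its derivative is $\Lambda_t=(1+\rho_t)I+a_tD_t$, where $D_t=\operatorname{diag}(-\hat\psi'(x_{t,i}))$ is positive. The map $G$ is defined on all of $\mathbb R^S$, and

$$\|DG\|\le\rho_t+\tfrac{1+\rho}2K\alpha_t\le\tfrac34(1+\rho_t). \tag{4}$$

By the contraction principle, $x=P^{-1}(x_{t+1}+G(x))$ has exactly one solution in each orthant.

Let $A_t=\Lambda_t-DG$. Since we use the $\ell_1$ norm, every vector $u$ satisfies

$$\|A_tu\|\ge\big(1-\tfrac{1+\rho}2K\alpha_t\big)\|u\|+a_t\|D_tu\|. \tag{5}$$

So the map is a diffeomorphism. Its inverse has derivative $B_{t+1}=A_t^{-1}$, whose norm is at most $1+K\alpha_t\le1+\eta$ because $(1+\rho)K\alpha_t\le1-\rho$. In the local system, $D_t\succeq p\,r_0^{-1-p}I$ improves (5) to

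$$\|A_tu\|\ge(1+M\alpha_t)\|u\|+\tfrac12a_t\|D_tu\|. \tag{6}$$

With $\tilde E_t=((1-\rho)E_t^N;E_t^N)$, the other derivatives are

$$Y_{t+1}=(Q_tY_t-\alpha_t\tilde E_t)B_{t+1},\qquad Z_{t+1}=\Big(\partial_\theta W_t\frac{\partial\theta_t}{\partial x_t}+\partial_\omega W_t\,Z_t\Big)B_{t+1}. \tag{7}$$

The matrix $Y$ occurs only in the local system, where $\|Y_{t+1}\|\le(Y^*+K\alpha_t)/(1+M\alpha_t)\le Y^*$. Finally, $\|Z_{t+1}\|\le(L(1+Y^*)+\beta Z^*)(1+\eta)=Z^*$. ∎

Hence, up to a null set, the initializations of Algorithm 1 split into $2^{dn}$ *cylinders*, indexed by the signs of $\theta_0,\dots,\theta_{n-1}$. On each cylinder, $\theta_0\mapsto\theta_n$ is a diffeomorphism onto $\mathbb R^d$, and the state at time $n$ lies on a global sheet. Fixing $y_n$ in that sheet gives a sheet of the local system, since then $\|Y_n\|\le(1+\eta)/(1-\rho)\le Y^*$.

**Lemma 2.** *Suppose the state at time $n$ lies on a sheet. Suppose that $B_n,Y_n,Z_n$ and the log-density of $x_n$ are $(\Gamma/s_n)$-Lipschitz. Then for $T\ge n$ the log-density of $x_T$ is $(C/s_T)$-Lipschitz, where $C$ may depend on $\Gamma$.*

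*Moreover, every global sheet generated by Algorithm 1 has Lipschitz derivatives. If there is no state $\omega$, their Lipschitz constant at time $T$ is at most $C/s_T$, with $C$ independent of $\tau$.*

*Proof.* Fix the signs of $x_n,\dots,x_{T-1}$. By Lemma 1, the whole trajectory is a function of $x_T\in\mathbb R^S$. Move $x_T$ along a line at unit speed, and let a dot denote the derivative along this line, which exists almost everywhere. Put

$$\delta_t=\|\dot x_t\|,\qquad e_t=a_t\|D_t\dot x_t\|,\qquad u_t=\delta_t+\|\dot Y_t\|+\|\dot Z_t\|.$$

We have $\dot x_{t+1}=A_t\dot x_t$ and $\delta_T=1$. In the local system, (6) telescopes. In the global system, $\delta_t\le e^{K\tau}$ and (5) telescopes. In both cases

$$\delta_n+\sum_{n\le t<T}(e_t+\alpha_t\delta_t)\le C. \tag{8}$$

Below, $C_0$ denotes constants independent of $M,r_0,\tau,\Gamma$. Where $\hat\psi$ is affine, the corresponding entry of $\dot\Lambda_t$ vanishes. Elsewhere, the $i$-th entry of $\Lambda_t^{-1}\dot\Lambda_t$ has absolute value at most

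$$\frac{(1+p)\,a_t(D_t)_{ii}|\dot x_{t,i}|}{|x_{t,i}|+pa_t|x_{t,i}|^{-p}}\le\frac{C_0e_t}{s_t}\le\frac{C_0e_t}{s_T}.$$

By (4), $\|A_t^{-1}\Lambda_t\|\le4$. Also $\|\dot E_t\|\le C_0u_t$ and $DG=\rho_tB_t+a_tE_t^S$. Therefore

$$\|A_t^{-1}\dot A_t\|\le(1+\eta)\rho\|\dot B_t\|+C_0(e_t/s_T+\alpha_tu_t). \tag{9}$$

Let $\beta'=\beta(1+\eta)^2<1$. Differentiating $B_{t+1}=A_t^{-1}$ and (7) gives

$$\begin{aligned}
\|\dot B_{t+1}\|&\le\beta'\|\dot B_t\|+C_0(e_t/s_T+\alpha_tu_t),\\
\|\dot Z_{t+1}\|&\le\beta'\|\dot Z_t\|+C_0(\delta_t+\|\dot Y_t\|+\|\dot B_{t+1}\|),\\
\|\dot Y_{t+1}\|&\le(1-M\alpha_t/2)\|\dot Y_t\|+C_0(\alpha_tu_t+\|\dot B_{t+1}\|).
\end{aligned}\tag{10}$$

Define

$$\Sigma_B=\sum_{t=n}^T\|\dot B_t\|,\qquad\Sigma_Y=\sum_{t=n}^{T-1}\alpha_t\|\dot Y_t\|,\qquad\Sigma_Z=\sum_{t=n}^{T-1}\alpha_t\|\dot Z_t\|.$$

Sum (10) over $t$, first multiplying its second line by $\alpha_t\ge\alpha_{t+1}$. With (8) and the hypothesis at time $n$, we obtain

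$$\begin{aligned}
\Sigma_B&\le C/s_T+C_0(\Sigma_Y+\Sigma_Z),\\
\Sigma_Z&\le C/s_T+C_0(\Sigma_Y+\alpha_n\Sigma_B),\\
M\Sigma_Y&\le C/s_T+C_0(\Sigma_Y+\Sigma_Z+\Sigma_B).
\end{aligned}$$

For small $\alpha_n$, the first two lines give $\Sigma_B+\Sigma_Z\le C/s_T+C_0\Sigma_Y$. In the global system $\Sigma_Y=0$. In the local system we now fix $M$ large compared with $C_0$, and the third line gives $\Sigma_Y\le C/s_T$. So all three sums are at most $C/s_T$.

By (9), the derivative of $\log|\det(\partial x_n/\partial x_T)|$, which equals $-\sum_t\operatorname{tr}(A_t^{-1}\dot A_t)$, is bounded by $C/s_T$. Since $\delta_n\le C$, the contribution of our sign sequence to the density of $x_T$ has a $(C/s_T)$-Lipschitz logarithm. Summing over sign sequences preserves this property.

For the last claims, finitely many applications of (10) give Lipschitz derivatives. Without $Y$ and $Z$, the bounds $e_t\le\delta_{t+1}$ and $\delta_t\le(1+\eta)^{T-t}$ give

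$$\|\dot B_T\|\le\frac{C_0}{s_T}\sum_{j\ge0}\big(\beta'(1+\eta)\big)^j,$$

and the series converges. ∎

## C Estimates for a Single Coordinate

In this section, $x_t,g_t,m_t$ denote one fixed coordinate in $S$. Define

$$J_t=\alpha_t|x_t|^{-p},\qquad\nu_t=\mathbb P(J_t>1),\qquad C_1=\frac8{1-\rho},\qquad c_1=C_1^{-p}.$$

Marginals inherit log-Lipschitz bounds. So, under the hypotheses of Lemma 2, the density of $x_t$ is constant up to bounded factors on $[-C_1s_t,C_1s_t]$. Changing variables, we find

$$\text{density of }J_t\text{ at }h\ \asymp\ \nu_t\,h^{-1-1/p}\quad(h\ge c_1s_t),\qquad\nu_t\le C\alpha_t^\kappa. \tag{11}$$

The second bound follows from the first and $\mathbb P(J_t>s_t)\le1$.

The next three lemmas are deterministic. In both systems,

$$\operatorname{sign}(x_t)g_t\le|x_t|^{-p}+L,\qquad \tfrac12|x_t|^{-p}\le\operatorname{sign}(x_t)g_t\le2|x_t|^{-p}\ \text{ if }|x_t|\le r_0. \tag{12}$$

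A *run* is a maximal interval of times on which $x_t$ has constant sign.

**Lemma 3** (Small jumps confine). *Let $h\le(1-\rho)r_0/2$ and $k\ge n$. Suppose $|x_k|\le2h$, $|x_k-x_{k-1}|\le2h$, and $J_t\le h$ for $k\le t<T$. Then $|x_t|\le2h/(1-\rho)$ for $k\le t\le T$. If also $T=\infty$, $\sum_t\alpha_t=\infty$ and $J_t\to0$, then $x_t\to0$.*

*Proof.* We argue by induction on $t$. While $|x_t|\le r_0$, the increments $w_t=|x_{t+1}-x_t|$ satisfy

$$w_t\le\rho w_{t-1}+2(1-\rho)J_t\le2h.$$

Within a run the force points toward zero, so outward increments shrink by a factor $\rho$ at each step. A run starting at $j>k$ has $|x_j|\le w_{j-1}$, so its height is at most $w_{j-1}/(1-\rho)$. Likewise, the run containing $k$ stays below $2h/(1-\rho)\le r_0$ after time $k$. This closes the induction.

If $J_t\to0$, then $w_t\to0$. Every run is finite, since on an infinite run $\liminf\operatorname{sign}(x_t)m_t>0$, which contradicts $\sum_t\alpha_t=\infty$. Hence the heights tend to zero. ∎

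**Lemma 4** (Jumps take time). *For every finite interval $I$ of times $t\ge n$ and every $h\le1$,*

$$\sum_{t\in I}\min(J_t,h)^{1+p}\le C\Big(h^{1+p}+\sum_{t\in I}\alpha_t\Big).$$

*Proof.* A time with $J_t\le C_1s_t$ contributes at most $C\alpha_t$. At any other time $|x_t|\le s_t$. Taking $x_t>0$ by symmetry, (3) and (12) give

$$x_{t+1}+\rho_tx_{t-1}\le2s_t-\tfrac12(1-\rho)J_t\le-2J_t/C_1 .$$

Thus

$$\text{one of }x_{t\pm1}\text{ has sign opposite to }x_t\text{ and absolute value at least }J_t/C_1. \tag{13}$$

Charge $t$ to the run containing that neighbor. Each run is charged at most twice. At most two charged runs are not contained in $I$, and they account for at most $4h^{1+p}$.

Consider a run contained in $I$, say a positive one, whose maximum $\bar x$ is attained at time $k$. Then $m_{k-1}\le0$. By (12), $m_j\le(\bar x/2)^{-p}+L$ from time $k$ until $x_j$ falls below $\bar x/2$. The stepsizes in the run therefore sum to at least

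$$\frac{\bar x/2}{(\bar x/2)^{-p}+L}\ge c\min(\bar x,1)^{1+p}.$$

Up to a constant, this bounds the charges to the run. ∎

**Lemma 5** (Time near zero forces jumps). *Consider an orbit of Algorithm 1 and $\epsilon\le r_0=(2L)^{-1/p}$. Put*

$$\Omega(J)=\int_0^J\min(u,\epsilon)^p\,du,\qquad\hat J_t=J_t\,\mathbf 1\{J_t\ge c_1s_t\}.$$

*There are numbers $V_t\in[0,C\epsilon^{1+p}]$ such that, whenever $s_t\le\epsilon$,*

$$\alpha_t\mathbf 1\{|x_t|\le\epsilon\}\le V_t-V_{t+1}+C\epsilon^2\alpha_t\mathbf 1\{|x_t|>r_0\}+C\sum_{k=0}^t\rho^{t-k}\Omega(\hat J_k).$$

*The constants do not depend on $\tau$.*

*Proof.* Let $\ell_t=\sum_{j\ge t}\rho^{j-t}\alpha_j\in[\alpha_t,\alpha_t/(1-\rho)]$ and $z_t=x_t-\rho\ell_tm_{t-1}$. Then

$$z_{t+1}=x_t-\ell_tm_t=z_t-(1-\rho)\ell_tg_t .$$

For $k\le t$ we have $\alpha_t|g_k|\le\hat J_k+2s_t$. To see this, separate the cases $|x_k|\le s_k$ and $|x_k|>s_k$, and use $L\alpha_t\le s_t/2$. With $\bar J_t=\sum_{k\le t}\rho^{t-k}\hat J_k$, it follows that

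$$\Delta_t:=\max(|z_t-x_t|,|z_{t+1}-x_t|)\le\bar J_t+\frac{2s_t}{1-\rho}.$$

Define

$$V(z)=\int_0^{|z|}u^p\min(1,\epsilon^2/u^2)\,du\le C\min(|z|,\epsilon)^{1+p}.$$

*Case 1: $\Delta_t\le|x_t|/2$.* By the mean value theorem,

$$V(z_t)-V(z_{t+1})=(1-\rho)\ell_t\,g_tV'(\zeta)\qquad\text{for some }\zeta\text{ with }\zeta/x_t\in[1/2,3/2].$$

By (12), this is nonnegative if $|x_t|\le r_0$, and at least $c\alpha_t$ if $|x_t|\le\epsilon$. If $|x_t|>r_0$, it is at least $-C\epsilon^2\alpha_t$, because $\operatorname{sign}(x_t)g_t\ge-L$.

*Case 2: $\Delta_t>|x_t|/2$.* If $|x_t|\le C_1s_t$, then $\bar J_t\ge\hat J_t\ge c_1s_t$. Otherwise $\Delta_t>4s_t/(1-\rho)$, so $\bar J_t\ge s_t$. In either event $s_t\le C\bar J_t$ and $|z_{t+1}|\le3\Delta_t\le C\bar J_t$. Since $s_t\le\epsilon$, and $\Omega$ is convex with $\Omega(0)=0$,

$$\alpha_t+V(z_{t+1})\le C\min(\bar J_t,\epsilon)^{1+p}\le C\,\Omega((1-\rho)\bar J_t)\le C\sum_{k\le t}\rho^{t-k}\Omega(\hat J_k).$$

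In both cases the claim holds with $V_t$ a large constant multiple of $V(z_t)$. ∎

We next take expectations, under the hypotheses of Lemma 2. By (11),

$$\mathbb E\,\Omega(\hat J_t)\le C\nu_t\int_{c_1s_t}^\infty\min(h^{\gamma-1},\epsilon^ph^{-1/p})\,dh .$$

Since $1/p>1$ and $s_t^\gamma=\alpha_t^{1-\kappa}$, for $\epsilon\le1$ we obtain

$$\mathbb E\,\Omega(\hat J_t)\le C\nu_t\frac{\alpha_t}{\Phi(\alpha_t)}\ \text{ for all }q,\qquad\mathbb E\,\Omega(\hat J_t)\le C\nu_t\epsilon^\gamma\ \text{ for }q<q^*. \tag{14}$$

**Lemma 6.** *If $q\ge q^*$ and the hypotheses of Lemma 2 hold, then*

$$\sum_{n\le t<T}\nu_t\le C\Big(\sqrt{\alpha_n}+\sum_{n\le t<T}\Phi(\alpha_t)\Big).$$

*Proof.* For $q>q^*$ this follows from (11). Let $q=q^*$, so that $\gamma=0$. Put $\chi_j=\alpha_n^{2^j}$ and $I_j=\{n\le t<T:\chi_{j+1}<\alpha_t\le\chi_j\}$. Take $h$ with $h^{1+p}=\sqrt{\chi_j}$. For $t\in I_j$, (11) gives

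$$\mathbb E\min(J_t,h)^{1+p}\ge c\,\nu_t\log(h/s_t)\ge c\,\nu_t\log(1/\chi_j).$$

Also $\log(1/\alpha_t)\le2\log(1/\chi_j)$ on $I_j$. Lemma 4 therefore yields $\sum_{I_j}\nu_t\le C\sqrt{\chi_j}+C\sum_{I_j}\Phi(\alpha_t)$. Sum over $j\ge0$. ∎

## D Proof of Theorem 2

We use the global system and write $x_t=\theta_{t,i}$. By (C-3), upper bounds on probabilities may be proved for the initial density $2^{-d}e^{-\|\theta\|}$, to which Lemma 2 applies.

**Part (a).** We may assume $\epsilon\le r_0$. Lemma 4 with $h=1$ gives $\sum_{t<T}\nu_t\le C$.

If $s_t>\epsilon$, then (11) and $\gamma<1$ give

$$\alpha_t\mathbb P(|x_t|\le\epsilon)=\alpha_t\mathbb P(J_t\ge\alpha_t\epsilon^{-p})\le C\nu_t\,\epsilon s_t^{\gamma-1}\le C\nu_t\epsilon^\gamma.$$

The remaining times form an interval. Summing Lemma 5 over it and using (14) bounds their contribution by $C(\epsilon^{1+p}+\tau\epsilon^2+\epsilon^\gamma)\le C\epsilon^\gamma$.

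**Part (b).** Let $h=(1-\rho)\min(\epsilon,r_0)/2$. Since $\Phi(\alpha)/\alpha\to0$, Lemma 6 shows that $\sum_{t<T}\nu_t\to0$ as $\alpha_0\to0$. By (11), with probability $1-o(1)$ we have $J_t\le h$ for all $t<T$. On this event $|x_{t+1}-x_t|\le h+L\alpha_0\le2h$. Lemma 3, applied at the first sign change, proves the first claim.

If $0<|x_0|\le u\le r_0$, then $\operatorname{sign}(x_t)m_t\ge(1-\rho)u^{-p}/2$ until the first sign change. The stepsizes up to that change sum to at most $2u^{1+p}/(1-\rho)+\alpha_0$. This is below $\tau/4$ when $u$ and $\alpha_0$ are small, with $u$ independent of $\epsilon$. Hence $\mathrm{Occ}(\epsilon)\ge\frac\tau4\mathbb P(|x_0|\le u)-o(1)$. ∎

## E Proofs of Theorem 1 and Proposition 1

### E.1 Proof of Theorem 1(a)

Fix the data. If $\alpha_t\not\to0$, then (3) shows that no coordinate can tend to zero, since $a_t|g_{t,i}|$ would diverge. So assume $\alpha_t\to0$.

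An orbit whose limit has zero set $S\ne\emptyset$ eventually stays in $\mathcal U$ for some rational $r$. By countability, it suffices to fix $S$, $r$ and a large $n$, and to prove that

$$\mathcal A=\{\theta_0:\theta_t\in\mathcal U\text{ for all }t\ge n\}$$

is Lebesgue-null.

Fix a cylinder and a value of $y_n$. Give $x_n$ a density proportional to $e^{-\|x\|}$ and run the local system. Lemma 2 applies with some finite $\Gamma$, on which constants may now depend. By Lemma 1 and Fubini's theorem, it suffices to show that $\mathcal A$ has probability zero under this law. From now on, $x_t$ denotes one coordinate in $S$.

*Step 1: $\sum_t\nu_t<\infty$.* Far from zero, $\hat\psi$ is affine with negative slope. So there is $R\ge1$ such that $\operatorname{sign}(x_t)g_t<0$ whenever $|x_t|>R$. By (3), if $|x_t|>R$ and $|x_t|\ge|x_{t-1}|$, then $|x_{t+1}|>|x_t|$. Therefore $\{t\ge n-1:|x_t|\le R\}$ is an interval of integers.

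By (13), any $t\ge n$ with $J_t>C_1R$ is an endpoint of this interval. Hence $\sum_{t\ge n}\mathbb P(J_t>C_1R)\le2$, and (11) gives the claim.

*Step 2: staying in $\mathcal U$ forces summability.* Take $\epsilon$ to be the radius $r_0$ of the local system, which is at most that of the global system. The weights $\mu_t=\Phi(\alpha_t)/\alpha_t$ are non-increasing. By (14) and Step 1,

$$\sum_{t\ge n}\mu_t\,\Omega(\hat J_t)<\infty\quad\text{almost surely.}$$

On $\mathcal A$, the local orbit continues the orbit of Algorithm 1, and $|x_t|\le\epsilon$ for all $t\ge n$. Multiply Lemma 5 by $\mu_t$ and sum by parts. Almost surely on $\mathcal A$, we obtain

$$\sum_{t\ge n}\Phi(\alpha_t)\le\mu_nV_n+C\sum_{k\ge0}\mu_k\,\Omega(\hat J_k)<\infty.$$

The left side is infinite by assumption, so $\mathcal A$ has probability zero. ∎

### E.2 The Nonzero Coordinates

We need a standard fact from stochastic approximation. Here $|\cdot|$ is the Euclidean norm.

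**Lemma 7.** *Let $H\succ0$, and let $\zeta_t$ be uniformly bounded martingale differences. Suppose $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^{k+1}<\infty$ for an integer $k\ge1$. Let $h$ be sufficiently small and $\alpha_n\le h$. Outside an event of probability at most $Ch^{-2k}\sum_{t\ge n}\alpha_t^{k+1}$, the following holds.*

*Suppose $|z_n|\le h$, $0\le\varepsilon_t\le h$ and $\varepsilon_t\to0$. Suppose also that, for $t\ge n$ and as long as $|z_t|\le c$,*

$$z_{t+1}=z_t-\alpha_t(Hz_t+\zeta_t)+O\big(\alpha_t(|z_t|^2+\varepsilon_t+\alpha_t)+\alpha_t-\alpha_{t+1}\big). \tag{15}$$

*Then $\sup_t|z_t|\le Ch$ and $z_t\to0$.*

*Proof.* Let $\mu$ be the least eigenvalue of $H$. Put $U_n=0$ and $U_{t+1}=(I-\alpha_tH)U_t-\alpha_t\zeta_t$. Taylor expansion and Young's inequality give

$$\begin{aligned}
\mathbb E[|U_{t+1}|^{2k}\mid\mathcal F_t]&\le(1-\mu\alpha_t)|U_t|^{2k}+C\alpha_t^2(|U_t|^{2k-2}+\alpha_t^{2k-2})\\
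&\le(1-\mu\alpha_t/2)|U_t|^{2k}+C\alpha_t^{k+1}.
\end{aligned}$$

By supermartingale convergence, $|U_t|$ converges and $\sum_t\alpha_t|U_t|^{2k}<\infty$ almost surely. Hence $U_t\to0$. The maximal inequality gives $\sup_t|U_t|\le h$ with the stated probability.

For a suitable constant $C'$, the quantity $d_t=|z_t-U_t|+C'\alpha_t$ satisfies

$$d_{t+1}\le(1-\mu\alpha_t)d_t+C\alpha_t(d_t^2+|U_t|^2+\varepsilon_t+\alpha_t).$$

For small $h$, induction gives $d_t\le Ch$, and the quadratic term is at most $\mu\alpha_td_t/2$. The other terms in the bracket tend to zero and $\sum_t\alpha_t=\infty$, so $d_t\to0$. ∎

### E.3 Proof of Theorem 1(b)

The hypotheses force $q\ge q^*$, $\alpha_t\to0$, and $\sum_t\alpha_t^{k+1}<\infty$ for some $k$. Write $\theta^*=(0,y^*)$, where $S$ is the zero set, and choose $r$ so that $\theta^*$ is interior to $\mathcal U$. Since $\sum_t\alpha_t=\infty$, there are arbitrarily large $n$ with $\alpha_{n-1}\le2\alpha_n$. We use such an $n$.

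*Step 1: an initial law.* Let $\mathcal O$ be the orthant with positive signs on $S$ and the signs of $y^*$ on $N$. For each data sequence, use the cylinder on which $\theta_0,\dots,\theta_{n-1}\in\mathcal O$.

Independently of the data and of each other, draw $y_n$ uniformly from the ball of radius $\alpha_n$ about $y^*$, and $x_n$ with density proportional to $e^{-\|x\|/s_n}$. By Lemma 1 and (C-3), the induced law of $\theta_0$ and the data is absolutely continuous with respect to the true law. So it suffices to prove convergence with positive probability under this law.

Run the local system. By the last part of Lemma 2, the hypotheses of that lemma hold conditionally on the data and $y_n$, with $\Gamma$ independent of $n$.

*Step 2: the initial momentum.* The event $\mathcal E=\{x_n\in[s_n,2s_n]^S\}$ has a positive probability independent of $n$. On $\mathcal E$ we have $\theta_n\in\mathcal O$, and we claim that

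$$|m_{n-1,j}|\le L+|\theta_{n,j}|^{-p}\quad\text{for every }j.$$

Take the coordinate to be positive. All earlier $g_{t,j}$ are at least $-L$, so $m_{n-1,j}\ge-L$. Let $t_0$ be the last time in $[0,n)$ with $\theta_{t_0,j}<\theta_{n,j}$, or $t_0=-1$ if there is none. Then $m_{t_0,j}\le0$, and $g_{t,j}\le L+\theta_{n,j}^{-p}$ for $t_0<t<n$. This proves the claim.

Consequently, on $\mathcal E$ we have $|x_{n,i}-x_{n-1,i}|\le3s_n$ for $i\in S$, and $\|m_t^N\|\le C$ for all $t\ge n-1$.

*Step 3: the zero coordinates.* By Lemma 6, each coordinate in $S$ satisfies $\sum_{t\ge n}\nu_t=o(1)$ as $n\to\infty$. By (11) and the Borel–Cantelli lemma, its jumps $J_t$ tend to zero almost surely. They also all lie below any fixed positive level with probability $1-o(1)$.

Fix a small $h>0$. By Lemma 3, on $\mathcal E$ and outside an event of probability $o(1)$, we have $\sup_{t\ge n}\|x_t\|\le h$ and $x_t\to0$.

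*Step 4: the nonzero coordinates.* Put $z_t=y_t-y^*-\frac\rho{1-\rho}\alpha_tm_{t-1}^N$. Then

$$z_{t+1}=z_t-\alpha_tg_t^N+\frac\rho{1-\rho}(\alpha_t-\alpha_{t+1})m_t^N .$$

Let $H$ be the Hessian in Definition 1, and let $\zeta_t=\nabla_Nf(\theta_t;\xi_t)-\nabla_Nf(\theta_t)$. On $\mathcal E$, Taylor expansion at $\theta^*$ gives (15) with $\varepsilon_t=\|x_t\|$, and $|z_n|\le C\alpha_n$.

By Lemma 7, with probability at least $\mathbb P(\mathcal E)-o(1)$, the orbit stays within $Ch$ of $\theta^*$ and converges to it. For small $h$ such an orbit stays in $\mathcal U$, so it is an orbit of Algorithm 1. Taking $n$ large completes the proof. ∎

### E.4 Proof of Proposition 1

In (2) we have $\|m_t\|\le L$. For a scalar input $w$, the proximal output $u$ is either zero, or has the sign of $w$ and satisfies $|u|+\alpha_t|u|^{-p}=|w|$.

Suppose $|\theta_{t,i}|\le r_0/2$. Then $|w|\le|\theta_{t,i}|+L\alpha_t\le r_0$. A nonzero output therefore has $|u|^{-p}\ge2L$, and so $|u|\le|\theta_{t,i}|-L\alpha_t$. This proves (a). In particular, small coordinates reach zero in finite time and stay there.

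For (b), comparing the proximal objective at $u$ and at $w$ gives $|u-w|=O(\sqrt{\alpha_t})$ for bounded $w$. So, for small stepsizes, coordinates near $y^*$ stay away from zero, and

$$y_{t+1}=y_t-\alpha_t\big(m_t^N+\psi(y_{t+1})\big)=y_t-\alpha_t\big(m_t^N+\psi(y_t)\big)+O(\alpha_t^2).$$

The variable $z_t$ of Step 4 therefore satisfies (15) with $\varepsilon_t=\|x_t\|$. Apply Lemma 7 with $n=0$ and a fixed small $h$. If $\alpha_0$ is too large for this argument, or if $\sum_t\alpha_t^{k+1}=\infty$, the stated probability bound is vacuous once $C$ is large. ∎
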